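# How Many Examples Can Be Regrouped? Sharp Limits for Class-Prior Estimation in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Regrouping* is a preprocessing step for *class-prior estimation* (CPE) from positive and unlabeled data: some unlabeled examples join the positive sample, and any CPE method is then run as the base. It is meant to leave the base unaffected when the usual identifiability assumption holds, but the existing implementation is known to be biased. Can a better choice of examples keep this promise? We show that the answer depends on how many are chosen.

We measure *harm* by the total variation distance between regrouped and genuine samples. Suppose that the class-prior is at least a constant $\pi_0$ and that an anchor set of positive-class mass at least $a$ lies in a class of VC dimension $V$. With $n$ positive and $N$ unlabeled examples, the least worst-case harm of regrouping $m$ examples is

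$$(1+o(1))\,(1-e^{-m\varepsilon}),\qquad \varepsilon=\sqrt{\frac{2V\log(1/a)}{a}\Big(\frac1n+\frac1{\pi_0N}\Big)},$$

for the worst such class, as $a\to0$ and $\varepsilon\to0$. The lower bound also covers rules that synthesize new examples.

Without a known class, and with $N=n$, harm can vanish at every irreducible problem if and only if $m=O(1)$. Under the support assumption, the condition becomes $m=o(\sqrt n)$. Among rules that move $o(n)$ examples, keeping every consistent base consistent is possible exactly when $m=O(1)$ and $m=O(\sqrt n)$, respectively.

## 1 Introduction

*Positive-unlabeled* (PU) learning trains a binary classifier when labeled negative examples are unavailable (Denis, 1998; Elkan and Noto, 2008). In the case-control setting, the learner receives a sample $S_{\rm p}$ of size $n$ from the positive distribution $P_{\rm p}$ and an independent sample $S_{\rm u}$ of size $N$ from

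$$P_{\rm u}=\pi P_{\rm p}+(1-\pi)P_{\rm n}.$$

Standard PU risk estimators take the class-prior $\pi$ as an input (du Plessis et al., 2014; Kiryo et al., 2017), so *class-prior estimation* (CPE) has to come first.

The data determine only the maximum proportion $\kappa^*$ of $P_{\rm p}$ in $P_{\rm u}$. Blanchard et al. (2010) estimated $\kappa^*$ consistently and introduced *irreducibility*, under which $\kappa^*=\pi$. Convergence rates are known when a suitable class of sets contains an *anchor set*, a region with only positive data (Scott, 2015; Garg et al., 2021).

Because these assumptions cannot be verified, Yao et al. (2022) proposed *Regrouping CPE* (ReCPE). Their theory transfers the negative mass of a small set to the positive class, which gives an auxiliary distribution $P_{\rm p'}$. Their algorithm copies the 10% most positive-looking unlabeled examples into $S_{\rm p}$ and calls an arbitrary base method. When the chosen set is an anchor set, $P_{\rm p'}=P_{\rm p}$, so the base should be unaffected. Their convergence theorem, however, treats the enlarged sample as i.i.d. from $P_{\rm p'}$, and they leave open how to generate such a sample.

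Zhu et al. (2023) showed that this gap matters: a population version of the copying step underestimates $\pi$ under irreducibility. That result concerns one selection rule. It does not say whether a more careful rule could succeed.

In this paper, we study all rules at once, in the case where the assumption holds. We find the asymptotically exact trade-off between the number of regrouped examples and the worst-case distance from genuine data, for small anchor sets in the worst class of a given VC dimension. With $N=n$, the admissible fraction is of order $\sqrt{a/(nV\log(1/a))}$, and every fixed fraction has worst-case harm tending to one.

We then drop the hypothesis class and determine how fast the number of regrouped examples may grow. Irreducibility and the support assumption, which are often used interchangeably, give very different answers. The same analysis yields the exact constant in the minimax error of CPE for small anchor sets.

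Our formulation is a two-sample version of *sample amplification* (Axelrod et al., 2020; 2024). From that work we take the total variation criterion, the shuffling of new examples into a held-out block, and the use of a hidden support in lower bounds. Its procedures rely on sufficient statistics or on learning the distribution in $\chi^2$ divergence. Neither helps here, since $P_{\rm p}$ is essentially unrestricted and the new examples must be found in $S_{\rm u}$. We also use truncated likelihood ratios from hidden-set detection (Addario-Berry et al., 2010; Butucea and Ingster, 2013), a category argument in the tradition of Freedman (1965), and Hodges' device of altering an estimator near one distribution.

Section 2 recalls the assumptions. Section 3 defines harm, gives a rule and states the results, and Section 4 concludes. Proofs are in Appendix A.

## 2 Assumptions of CPE

A *problem* is a triple $P=(\pi,P_{\rm p},P_{\rm n})$ with $\pi\in(0,1)$ and Borel distributions on $\mathbb R^d$. For a set $A$ with $P_{\rm p}(A)>0$, write

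$$r(A)=\frac{P_{\rm u}(A)}{P_{\rm p}(A)},\qquad \iota(A)=1-\frac{\pi}{r(A)}.$$

Then $\kappa^*=\inf_A r(A)$. The *impurity* $\iota(A)$ is the probability that an unlabeled example in $A$ is negative.

**The qualitative assumptions.** Each of the following implies the one before it.

- *Irreducibility:* $\kappa^*=\pi$.
- *The anchor set assumption:* some Borel set $A$ has $P_{\rm n}(A)=0<P_{\rm p}(A)$.
- *The support assumption:* the closed support of $P_{\rm p}$ is not contained in that of $P_{\rm n}$. Equivalently, there is an open anchor set.

**The quantitative assumption.** Fix $\pi_0\in(0,1/2]$ throughout, and let $\mathcal H$ be a countable class of Borel sets. We denote by $\mathcal P(\mathcal H,a)$ the problems with $\pi\ge\pi_0$ for which some $A\in\mathcal H$ has $P_{\rm n}(A)=0$ and $P_{\rm p}(A)\ge a$. Given a bound $V\ge1$ on the VC dimension of $\mathcal H$, put

$$L=V\log\frac1a,\qquad \frac1\nu=\frac1n+\frac1{\pi_0N},\qquad \varepsilon=\sqrt{\frac{2L}{a\nu}}.$$

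The *small-anchor regime* means any sequence of parameters along which $a\to0$ and $\varepsilon\to0$. The dimension $V$ and the ratio $N/n$ may vary freely.

## 3 Limits of Regrouping for CPE

### 3.1 Motivation

A preprocessing step that must serve every base cannot know which features of the data the base will use. We therefore compare its whole output with genuine data.

**Definition 1 (Harm).** A *rule of size* $m$, where $1\le m\le N$, is a randomized map $\mathcal R$ from $(S_{\rm p},S_{\rm u})$ to sequences $(S_{\rm p}',S_{\rm u}')$ of lengths $n+m$ and $N-m$. It is a *moving rule* if it only transfers $m$ examples from $S_{\rm u}$ to $S_{\rm p}$ and reorders the samples. Its harm at $P$ is

$$\operatorname{harm}(\mathcal R,P)=\operatorname{TV}\big(\operatorname{Law}(S_{\rm p}',S_{\rm u}'),\ P_{\rm p}^{\,n+m}\otimes P_{\rm u}^{\,N-m}\big).$$

Thus harm is the largest amount, over all bases and tolerances, by which the probability of an accurate estimate can differ from its value on genuine samples of the same sizes. A general rule may delete, duplicate or synthesize examples. Our lower bounds on harm examine only $S_{\rm p}'$, so they also apply to copying, where $S_{\rm u}$ is kept whole.

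For intuition, suppose that a rule takes its examples from a region that it cannot distinguish from an anchor set. Suppose also that a fraction $\theta$ of this region is negative, scattered at a scale much finer than the gaps between observations. Each new example then falls where $P_{\rm p}$ has no mass with probability $\theta$. Genuine positive examples never do, so the harm is at least $1-(1-\theta)^m$. The task is to find the largest $\theta$ that can be hidden, and to show that all other sources of harm can be made negligible.

### 3.2 An Optimal Rule

> **Algorithm 1.**
> **Input:** $S_{\rm p}$, $S_{\rm u}$, $\mathcal H$, $a$, $m$, and $\tau\in(0,1/8]$.
>
> 1. Hold out the last $\lceil\tau n\rceil$ positive and $\lceil\tau N\rceil$ unlabeled examples. Let $\hat P_{\rm p},\hat P_{\rm u}$ be the empirical distributions of the other examples, and let $\hat r=\hat P_{\rm u}/\hat P_{\rm p}$.
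> 2. Let $\hat A$ minimize $\hat r(A)$ over the *feasible* sets, those $A\in\mathcal H$ with $\hat P_{\rm p}(A)\ge(1-\tau)a$.
> 3. Move the first $m$ held-out unlabeled examples that lie in $\hat A$ to the held-out positive block. Permute each held-out block uniformly at random.
>
> If step 2 or 3 is impossible, move any $m$ examples.
>
> **Output:** the two resulting samples.

ReCPE takes the highest-scoring examples. Algorithm 1 instead takes typical examples from a large, nearly pure set, so that ordinary sampling fluctuations conceal them. We make no claim about the computational cost of step 2.

**Lemma 1.** *Apply step 3 with a fixed set $A$ to blocks of sizes $n_0$ and $N_0>m$, and let $s=P_{\rm p}(A)>0$. The harm is at most*

$$1-(1-\iota(A))^m+\frac{m}{2\sqrt{n_0s}}+\frac{m}{2\sqrt{(N_0-m)\pi s}}.$$

### 3.3 Theoretical Analysis

**Hiding negative data.** We first make the example of Section 3.1 precise.

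**Definition 2 (Cell model).** A cell model consists of numbers $\pi,\theta\in(0,1)$, disjoint Borel *cells* $C_0,\dots,C_J$ of finite positive volume, and a finite set $W$. Each $w\in W$ specifies a set $T_w\subseteq\{1,\dots,J\}$ of *pure* cells; the other cells $j\ge1$ are *impure*. It also specifies probability vectors $p_w,u_w$ on $\{0,\dots,J\}$ with $p_w(0)=0$ and

$$\pi p_w(j)=u_w(j)\ \text{ on pure cells},\qquad \pi p_w(j)=(1-\theta)u_w(j)\ \text{ on impure cells}.$$

In a *realization* of $w$, the distribution $P_{\rm u}$ spreads mass $u_w(j)$ uniformly over $C_j$, and the label is a function of the example. It is negative on $C_0$ and on a subset of relative volume $\theta$ of each impure cell, and positive elsewhere in the cells.

Every realization has class-prior $\pi$ and $P_{\rm p}(C_j)=p_w(j)$. Let $\gamma$ be the largest probability of naming a cell in $T_w$ when $w$ is uniform on $W$ and one is told the cell of every example in $S_{\rm p}$ and $S_{\rm u}$.

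**Lemma 2.** *For every rule of size $m$, the supremum of its harm over all realizations is at least*

$$(1-\gamma)\big(1-(1-\theta)^m\big).\tag{1}$$

*If $W=\{w\}$ and the impure cells have total $p_w$-mass $b$, then for all $h,h'\ge0$ the supremum is also at least*

$$\Pr\big(\operatorname{Bin}(n+m,b)>h+h'\big)-\Pr\big(\operatorname{Bin}(n,b)>h\big)-(1-\theta)^{h'}.\tag{2}$$

To make $\gamma$ small, it is not enough that the anchor set be hard to identify or detect. A rule might list many plausible anchor sets and choose examples in their intersection. The next lemma excludes this, all the way up to impurity $\varepsilon$.

**Lemma 3.** *Fix $\tau\in(0,1/2)$. In the small-anchor regime there are cell models with*

$$\pi=\pi_0,\qquad\theta=(1-\tau+o(1))\varepsilon,\qquad\gamma\to0,$$

*whose realizations lie in $\mathcal P(\mathcal H,a)$ for a finite class $\mathcal H$ of VC dimension at most $V$.*

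**The exact trade-off.** Our main result shows that hidden negative data account for all unavoidable harm, to first order.

**Theorem 1.** *In the small-anchor regime, uniformly over $1\le m\le N$,*

$$\sup_{\operatorname{VC}(\mathcal H)\le V}\ \ \inf_{\mathcal R\text{ of size }m}\ \ \sup_{P\in\mathcal P(\mathcal H,a)}\operatorname{harm}(\mathcal R,P)=(1+o(1))\,(1-e^{-m\varepsilon}).$$

*Algorithm 1 attains the upper bound when $\tau\to0$ slowly enough.*

Hence, for a fixed $\delta\in(0,1)$, the number of examples that can be regrouped with worst-case harm $\delta$ is

$$(1+o(1))\,\log\frac1{1-\delta}\,\sqrt{\frac{a\nu}{2V\log(1/a)}}.$$

Since $\nu\le n$, even unlimited unlabeled data leave this number at $o(\sqrt n)$. Algorithm 1 is a moving rule, so synthesizing examples gains nothing in the worst case, not even a constant factor.

**Common hypothesis classes.** The class in Lemma 3 is specially constructed. Up to logarithms, the same obstacle appears in any class that shatters balls, and for finite samples. We say that $\mathcal H$ shatters a family of disjoint balls if, for every subfamily, some member of $\mathcal H$ contains those balls and misses the others.

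**Theorem 2.** *Suppose that $\mathcal H$ shatters $2D+2$ disjoint balls, $D\ge1$, $a\le1/2$ and $na\ge D\log(8D)$. For every $N$ and every rule of size $m$,*

$$\sup_{P\in\mathcal P(\mathcal H,a)}\operatorname{harm}(\mathcal R,P)\ge\frac14(1-e^{-m\theta}),\qquad\theta=\frac18\sqrt{\frac{D}{na\log(8D)}}.$$

For example, halfspaces with rational coefficients shatter $d+1$ small balls in $\mathbb R^d$. Take $d\ge3$ and $N\ge n$, in the small-anchor regime. Theorems 1 and 2 then show that the number of examples that can be regrouped with harm $0.1$ is of order $\sqrt{na/d}$, up to logarithmic factors in $d$ and $1/a$.

**Regrouping under qualitative assumptions.** We now fix the problem and let the samples grow, with no requirement of uniformity.

**Theorem 3.** *Let $N=n$ and $1\le m_n\le n$.*

1. *Some sequence of rules of sizes $m_n$ has harm tending to zero at every irreducible problem if and only if $m_n=O(1)$. The same holds for the anchor set assumption.*
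2. *Some such sequence has harm tending to zero at every problem satisfying the support assumption if and only if $m_n=o(\sqrt n)$.*

*In both cases moving rules suffice.*

One might settle for less than vanishing harm. Call a base *consistent* if, at every problem, it converges in probability to $\kappa^*$ as both sample sizes grow. A sequence of rules *preserves consistency* under an assumption if every consistent base, run on the regrouped data, converges in probability to $\pi$ whenever the assumption holds. This weaker demand changes the answer only at the boundary.

**Theorem 4.** *Let $N=n$, $1\le m_n\le n$ and $m_n=o(n)$. Some sequence of moving rules of sizes $m_n$ preserves consistency*

1. *under irreducibility, or under the anchor set assumption, if and only if $m_n=O(1)$;*
2. *under the support assumption if and only if $m_n=O(\sqrt n)$.*

Under irreducibility, moving even $\log\log n$ examples therefore breaks some consistent base, however they are selected. That base is built in the proof, so the theorem limits guarantees for arbitrary bases and does not single out a published estimator. The restriction $m_n=o(n)$ corresponds to the small regrouped sets required by the theory of Yao et al. (2022).

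**Estimation error.** The scale $\varepsilon$ also limits the accuracy of every combination of a rule and a base, harmless or not.

**Theorem 5.** *Fix $c_-,c_+\ge0$. In the small-anchor regime, consider the event*

$$-c_-\varepsilon\le\hat\pi/\pi-1\le c_+\varepsilon.$$

1. *If $c_-+c_+>1$, then for all classes of VC dimension at most $V$ there are estimators for which its probability tends to one uniformly over $\mathcal P(\mathcal H,a)$.*
2. *If $c_-+c_+<1$, there are such classes for which every estimator gives it probability at most $1/2+o(1)$ at some problem in $\mathcal P(\mathcal H,a)$.*

For an anchor set of mass $a$, Theorem 3 of Yao et al. (2022) gives an error of order $a^{-1}\sqrt{V/\min(n,N)}$. In the worst case this can be reduced by a factor of order $\sqrt{a\log(1/a)}$, and no further.

The optimal two-sided relative error is $\varepsilon/2$, while an estimator that avoids underestimation needs $\varepsilon$. Lowering such an estimator can thus halve its worst-case error even when an anchor set exists. An improvement from a downward correction is therefore not, by itself, evidence that irreducibility fails.

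## 4 Conclusion

We have determined how much regrouping is compatible with leaving an arbitrary base unaffected. For small anchor sets in the worst class of a given VC dimension, the least harm is asymptotically $1-e^{-m\varepsilon}$. With equal sample sizes, vanishing harm allows $o(\sqrt n)$ examples under the support assumption and only boundedly many under irreducibility. It remains open to find the exact logarithmic factors for particular classes, such as halfspaces.

## Appendix A: Proofs

We use four standard results. The first is due to Haussler (1995). The others follow from Theorems 2.10, 13.7 and 12.5 of Boucheron et al. (2013). All classes are countable.

- **(F1)** For a probability measure $\mu$ and $\eta\in(0,1]$, a class of VC dimension at most $V$ has an $\eta$-net of size at most $e(V+1)(2e/\eta)^V$ for the distance $\mu(A\triangle A')$.
- **(F2)** A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $v$, exceeds $\sqrt{2vx}+bx/3$ in absolute value with probability at most $2e^{-x}$.
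- **(F3)** There is an absolute constant $c_0$ with the following property. Suppose that a class has VC dimension at most $V$ and all its sets have probability at most $s\le1/2$. For a sample of size $k\ge c_0V\log(1/s)/s$, the expected largest deviation between empirical and true probabilities is at most $c_0\sqrt{sV\log(1/s)/k}$.
- **(F4)** Let $Z=\sup_f\sum_i f(X_i)$ for i.i.d. $X_i$, where $\mathbb Ef=0$, $|f|\le1$ and $\sum_i\mathbb Ef^2\le v$. Then $\Pr(Z\ge\mathbb EZ+x)\le\exp\big(-x^2/(2v+4\mathbb EZ+2x/3)\big)$.

### A.1 Proof of Lemma 1

Give each unlabeled example its latent label, and call it *good* if it is positive and lies in $A$. Let $K_{\rm p}\sim\operatorname{Bin}(n_0,s)$ count the examples of the positive block in $A$. Let $K_{\rm u}\sim\operatorname{Bin}(N_0,\pi s)$ count the good examples.

Consider an ideal rule that moves the first $m$ good examples, and reports failure if $K_{\rm u}<m$. When it succeeds, it differs from step 3 only if one of the first $m$ unlabeled examples in $A$ is negative. This has probability at most $1-(1-\iota(A))^m$.

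Good examples have law $P_{\rm p}(\cdot\mid A)$. Given $(K_{\rm p},K_{\rm u})$ with $K_{\rm u}\ge m$, the permuted ideal output therefore has the law of genuine samples conditioned on the counts $(K_{\rm p}+m,K_{\rm u}-m)$. Hence the genuine probability of any event exceeds its probability under step 3 by at most

$$1-(1-\iota(A))^m+\operatorname{TV}\big(K_{\rm p}+m,\operatorname{Bin}(n_0+m,s)\big)+\operatorname{TV}\big(K_{\rm u}-m,\operatorname{Bin}(N_0-m,\pi s)\big).$$

The likelihood ratio of $\operatorname{Bin}(k,s)+1$ to $\operatorname{Bin}(k+1,s)$ at $j$ is $j/((k+1)s)$. By Cauchy–Schwarz, their distance is at most $1/(2\sqrt{(k+1)s})$. Applying this $m$ times to each count, with $\pi s$ in place of $s$ for the second, completes the proof. ∎

### A.2 Proof of Lemma 2

Split each cell $j\ge1$ into $B$ *blocks* of equal volume. On each block, choose a measurable map $\phi$ that carries normalized volume to the uniform law on $[0,1)$. Draw an independent uniform $U$ for each block, and mark the points with $(\phi(x)+U)\bmod1<\theta$. The marked set has relative volume exactly $\theta$, and each fixed point is marked with probability $\theta$.

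Draw $w$ uniformly, and declare the marked points of the impure cells negative. We bound the average harm over these random realizations.

Let $E$ be the event that the examples of $S_{\rm p}'$ lie in distinct blocks and all lie in the positive region. For a genuine sample, $\Pr(E)\ge1-(n+m)^2/B$.

Call a block *fresh* if it contains no example of $S_{\rm p}$. Neither $P_{\rm u}$ nor $\pi$ depends on the variables $U$, so the likelihood of the data involves only the variables of blocks that are not fresh. Conditionally on $w$, the data and the rule's randomness, the variables of fresh blocks thus remain independent and uniform. Consequently:

$$\text{if }k\text{ outputs lie in distinct fresh blocks of impure cells, then }\Pr(E\mid\cdot)\le(1-\theta)^k.\tag{3}$$

If the $n+m$ outputs lie in distinct blocks, at least $m$ of these blocks are fresh. Let $j_1,\dots,j_m$ be the cells of the first $m$ of them. Otherwise, set every $j_i=1$. With $k=\#\{i:j_i\notin T_w\}$, statement (3) and convexity give

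$$\Pr(E)\le\mathbb E(1-\theta)^k\le1-\frac{\mathbb Ek}{m}\big(1-(1-\theta)^m\big).$$

Given $w$, and given that the examples of $S_{\rm p}$ occupy specified distinct blocks, averaging over $U$ makes them independent and uniform in those blocks. So the data are within $n^2/B$ in total variation of data that are uniform inside each cell. For such data, positions inside cells carry no information on $w$. Hence $\Pr(j_i\in T_w)\le\gamma+n^2/B$ for each $i$. Letting $B\to\infty$ proves (1).

For (2), intersect $E$ with the event that more than $h+h'$ outputs lie in impure cells. Its genuine probability is at least the first term of (2) minus $(n+m)^2/B$. For the rule, this event requires either that more than $h$ examples of $S_{\rm p}$ lie in impure cells, or that more than $h'$ outputs lie in distinct fresh blocks of impure cells. Apply (3) and let $B\to\infty$. ∎

### A.3 Proof of Lemma 3

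**The class.** Let $q$ be the largest prime not exceeding $1/a$, and put $s=1/q$, $W=\mathbb F_q^V$ and $K=q^V$. By the prime number theorem, $a\le s=(1+o(1))a$ and $\log K=(1+o(1))L$.

Take nonzero vectors $z_1,\dots,z_I\in\mathbb F_q^V$, to be chosen below. Index $J=qI$ cells by the pairs $(i,y)$ with $y\in\mathbb F_q$, and set

$$T_w=\{(i,\langle w,z_i\rangle):1\le i\le I\},\qquad\mathcal H=\Big\{\bigcup_{j\in T_w}C_j:w\in W\Big\}.$$

Let $\mu$ be uniform on these $J$ cells. Then $\mu(T_w)=s$, and each cell belongs to exactly $sK$ of the sets $T_w$.

If $V+1$ cells lie in one $T_w$, one of their vectors $z_i$ is a linear combination of the others. Every $T_{w'}$ that contains the other cells then contains this one too. Thus $\operatorname{VC}(\mathcal H)\le V$.

**The distributions.** Put $t=(1-\tau)\varepsilon$, $\alpha=t\nu/n$ and $\beta=t\nu/(\pi_0N)$, so that $\alpha+\beta=t$. With $g_w=\mathbf 1_{T_w}-s$, define on the cells $j\ge1$

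$$p_w=(1+\alpha g_w)\mu,\qquad u_w=\pi_1(1-\beta g_w)\mu,\qquad\pi_1=\pi_0\frac{1+\alpha(1-s)}{1-\beta(1-s)},$$

and let $u_w(0)=1-\pi_1$. On $T_w$ we have $\pi_0p_w=u_w$, and $p_w(T_w)\ge a$. Off $T_w$,

$$\frac{\pi_0p_w}{u_w}=\frac{\pi_0}{\pi_1}\cdot\frac{1-\alpha s}{1+\beta s}=:1-\theta,\qquad\theta=(1+o(1))t.$$

This is a cell model with realizations in $\mathcal P(\mathcal H,a)$. It remains to show that $\gamma\to0$.

**Truncation.** Let $\mathbb E_0$ refer to the reference cell probabilities obtained by replacing $g_w$ with zero. Let $\Lambda_w$ be the likelihood ratio of the observed cells under $w$ to this reference. Note that

$$n\alpha^2+\pi_1N\beta^2=(1+o(1))\,t^2\nu=(2+o(1))(1-\tau)^2qL.\tag{4}$$

We have $\mu(g_w)=0$ and $\mu(g_w^2)=s(1-s)$. A Taylor expansion and (4) show that, under $w$, the variable $\log\Lambda_w$ has mean $(1+o(1))(1-\tau)^2L$ and variance $O(L)$. Since $L\to\infty$, Chebyshev's inequality gives $\Pr_w(\Lambda_w>K^{1-\tau})\to0$, uniformly in $w$. Put

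$$\tilde\Lambda_w=\Lambda_w\mathbf 1\{\Lambda_w\le K^{1-\tau}\},\qquad X_j=\frac1K\sum_{w:\,j\in T_w}\tilde\Lambda_w.$$

A guess $\hat j$ succeeds with probability $\mathbb E_0\big[K^{-1}\sum_w\Lambda_w\mathbf 1\{\hat j\in T_w\}\big]$. Therefore

$$\gamma\le o(1)+\mathbb E_0\max_jX_j.$$

**Higher moments.** For $w_1,\dots,w_l\in W$,

$$\mathbb E_0\prod_i\Lambda_{w_i}=(1+\psi(\alpha))^n(1+\pi_1\psi(-\beta))^N,\qquad\psi(x)=\sum_{\substack{F\subseteq\{1,\dots,l\}\\|F|\ge2}}x^{|F|}\,\mu\Big(\prod_{i\in F}g_{w_i}\Big).$$

By (4), for $\eta\ge0$,

$$\psi(x)\le\eta x^2\ \text{ for }|x|\le t\quad\Longrightarrow\quad\mathbb E_0\prod_i\Lambda_{w_i}\le e^{3\eta qL}.\tag{5}$$

Expand $X_j^k$ as a sum over $k$-tuples. In each case below, we declare some entries of a tuple *redundant*, with at most $b$ redundant values available given the earlier entries. We then find a bound $M\ge1$ on the mixed moment of the other entries.

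Bound each redundant factor by $K^{1-\tau}$ and sum over one entry at a time. This gives $\mathbb E_0X_j^k\le M(s+bK^{-\tau})^k$, and hence

$$\mathbb E_0\max_jX_j\le(JM)^{1/k}(s+bK^{-\tau}).\tag{6}$$

*Case 1: $V\le20/\tau$.* Let the $z_i$ be all vectors with first coordinate $1$, so that $J=K$. Take $k=\lceil4V/\tau\rceil$, which is bounded. Call an entry redundant if it repeats an earlier one, so that $b=k$.

For $w\ne w'$, the form $\langle w-w',\cdot\rangle$ vanishes on at most a fraction $s$ of the $z_i$. Thus $\mu(g_wg_{w'})\le0$. Each higher coefficient in $\psi$ has absolute value at most $\mu(|g_w|)\le2s$. For at most $k$ distinct entries, (5) therefore holds with $\eta=2^{k+1}st$.

The exponent in (5) is $o(L)$, so eventually we may take $M=K$. Then (6) is at most $q^{\tau/2}(q^{-1}+kq^{-\tau})$, which tends to zero.

*Case 2: $V>20/\tau$.* Take $k=\lfloor\tau V/2\rfloor\ge10$ and $I=q^{\lfloor k/2\rfloor}$. Call an entry redundant if it lies in the affine hull of the earlier ones. Then we may take $b=q^k$, so $bK^{-\tau}\le s$, and the other entries are affinely independent.

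Draw the $z_i$ independently and uniformly. If $w_1,\dots,w_l$ are affinely independent and $(z,y)$ is uniform on $\mathbb F_q^{V+1}$, the values $\langle w_i,z\rangle-y$ are independent and uniform. Hence $\mu(\prod_ig_{w_i})$ is an average of $I$ independent centered variables in $[-1,1]$.

There are at most $K^k$ such families of size at most $k$. By Hoeffding's inequality, with probability at least $1-2K^{-k}-I/K>0$, no $z_i$ is zero and all these averages have absolute value at most $2\sqrt{k\log K/I}$. Fix such a choice.

Now (5) holds with $\eta=2^{k+1}\sqrt{k\log K/I}$. Since $L=O(k\log q)$ and $q/\sqrt I\le q^{-k/8}$,

$$\eta qL=O\big(k^2(\log q)^{3/2}(2q^{-1/8})^k\big)\to0$$

uniformly over $k\ge10$. So $M=1+o(1)$, and (6) is at most $(2+o(1))\,q^{1/10+1/2-1}$, which tends to zero. ∎

### A.4 Proof of Theorem 1

The lower bound follows from Lemmas 2 and 3. Indeed, for $\theta\le\varepsilon$, concavity gives

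$$1-(1-\theta)^m\ge1-e^{-m\theta}\ge\frac\theta\varepsilon(1-e^{-m\varepsilon}),$$

and $\tau$ is arbitrary.

For the upper bound we need a deviation bound with the exact constant. Put $Q=P_{\rm u}/\pi$, so that $Q\ge P_{\rm p}$ and $\iota=(Q-P_{\rm p})/Q$. Define

$$\xi=(\hat P_{\rm p}-P_{\rm p})-\frac{\hat P_{\rm u}-P_{\rm u}}{\pi},\qquad G=\sup_{A\in\mathcal H}\frac{|\xi(A)|}{Q(A)\vee a},\qquad G'=\sup_{A\in\mathcal H}\frac{|\hat P_{\rm p}(A)-P_{\rm p}(A)|}{P_{\rm p}(A)\vee a}.$$

**Lemma 4.** *For samples of sizes $n$ and $N$ in the small-anchor regime, $\mathbb E(G-\varepsilon)_+=o(\varepsilon)$, and $\Pr(G'>\tau)=o(\varepsilon)$ for each fixed $\tau\in(0,1)$. Both bounds are uniform over classes of VC dimension at most $V$ and problems with $\pi\ge\pi_0$.*

*Proof.* Fix $\rho\in(0,1)$. By (F1), take a $(\rho\pi_0a)$-net $\mathcal N$ for $P_{\rm u}$ with $\log(2|\mathcal N|)\le(1+o(1))L$. Each $A$ has a neighbor $A'\in\mathcal N$ with $Q(A\triangle A')\le\rho a$. Thus

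$$G\le(1+\rho)G_0+G_1,$$

where $G_0$ is the supremum defining $G$ restricted to $\mathcal N$, and $G_1=a^{-1}\sup_A|\xi(A)-\xi(A')|$.

Let $v=1/(a\nu)$, so that $\varepsilon=\sqrt{2vL}$. Each $\xi(A')/(Q(A')\vee a)$ is a sum of independent centered terms bounded by $v$, with total variance at most $v$. With $\ell=\log(2|\mathcal N|)$, (F2) and a union bound give

$$\Pr\big(G_0>\sqrt{2v\ell}+v\ell+\sqrt{2vx}+vx\big)\le e^{-x}.$$

Here $v\ell=O(\varepsilon^2)$ and $\sqrt v=o(\varepsilon)$. Integrating gives $\mathbb E(G_0-\varepsilon)_+=o(\varepsilon)$.

The differences $A\setminus A'$ and $A'\setminus A$ form a class of VC dimension $O(V)$. Their $P_{\rm p}$-mass is at most $\rho a$, and their $P_{\rm u}$-mass is at most $\rho\pi_0a$. Since $\varepsilon\to0$, (F3) eventually applies to both samples. It gives $\mathbb EG_1\le(c\sqrt\rho+o(1))\varepsilon$ for an absolute constant $c$. Letting $\rho\to0$ proves the first claim.

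The same argument, with only the positive sample and with $P_{\rm p}$ in place of $Q$, gives $\mathbb EG'\to0$. Apply (F4) to $Z=naG'$ with variance bound $na$. This gives $\Pr(G'>\tau)\le e^{-c'\tau^2na}$ for an absolute $c'>0$. The bound is $o(\varepsilon)$, because $na\to\infty$ and $\varepsilon\ge(na)^{-1/2}$. ∎

Now fix $\tau\in(0,1/8]$. If $m\varepsilon>1/\tau$, the trivial bound $1$ on harm is at most $(1-e^{-m\varepsilon})/(1-e^{-1/\tau})$. We may therefore assume that $m\varepsilon\le1/\tau$, which implies $m=o(N)$.

Apply Lemma 4 to the training examples of Algorithm 1, for which $\varepsilon$ becomes $(1+o(1))\varepsilon/\sqrt{1-\tau}$. Let $A^*\in\mathcal H$ be an anchor set with $P_{\rm p}(A^*)\ge a$. On the event $\Omega=\{G'\le\tau\}$, the set $A^*$ is feasible, and every feasible $A$ satisfies

$$P_{\rm p}(A)\ge(1-2\tau)a,\qquad(1-\tau)(P_{\rm p}(A)\vee a)\le\hat P_{\rm p}(A)\le2P_{\rm p}(A).\tag{7}$$

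The definition of $\xi$ gives the identity

$$Q(A)-P_{\rm p}(A)=\xi(A)+\hat P_{\rm p}(A)\big(\hat r(A)/\pi-1\big).\tag{8}$$

Put $\zeta=|\xi(A^*)|/P_{\rm p}(A^*)$, so that $\mathbb E\zeta=O((a\nu)^{-1/2})=o(\varepsilon)$. The left side of (8) vanishes at $A^*$. Hence, on $\Omega$,

$$\hat r(\hat A)/\pi-1\le\hat r(A^*)/\pi-1\le2\zeta.\tag{9}$$

Evaluate (8) at $\hat A$, divide by $Q(\hat A)$, and use (7) and (9). On $\Omega$ we obtain

$$\iota(\hat A)\le\frac{G}{1-2\tau}+4\zeta.$$

Thus $\bar\iota:=\mathbb E[\iota(\hat A)\mathbf 1_\Omega]\le(1+O(\tau)+o(1))\varepsilon$.

The training examples are left unchanged, so we may condition on them and apply Lemma 1. By concavity of $x\mapsto1-(1-x)^m$, the harm is at most

$$\Pr(\Omega^c)+1-(1-\bar\iota)^m+O\big(m/\sqrt{\tau a\nu}\big)\le(1+O(\tau)+o(1))(1-e^{-m\varepsilon})+o(m\varepsilon).$$

Finally, $m\varepsilon\le(1+1/\tau)(1-e^{-m\varepsilon})$, so the last term is negligible. Letting $\tau\to0$ slowly completes the proof. ∎

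### A.5 Proof of Theorem 2

Name the balls $C_0$, $C_*$ and $C_{i,\pm}$ for $1\le i\le D$. For $w\in\{+,-\}^D$, let $T_w=\{(i,w_i):i\le D\}$, and put

$$p_w(i,w_i)=\frac aD,\qquad p_w(i,-w_i)=\frac{(1-\theta)a}{D},\qquad p_w(*)=1-(2-\theta)a.$$

Let $u(i,\pm)=\pi_0a/D$ and $u(*)=\pi_0p_w(*)/(1-\theta)$, with the remaining mass on $C_0$. This is possible because $\theta\le1/16$ and $\pi_0\le1/2$. We obtain a cell model with prior $\pi_0$ in which $u$ does not depend on $w$. By shattering, its realizations lie in $\mathcal P(\mathcal H,a)$.

Write $\omega=na/D$ and $\ell=\log(8D)$, so that $\omega\ge\ell\ge2$ and $\theta=1/(8\sqrt{\omega\ell})$. Let $\Delta_i$ be the number of positive examples in $C_{i,+}$ minus the number in $C_{i,-}$. The likelihood factorizes over $i$, and the posterior odds of $w_i=+$ are $(1-\theta)^{-\Delta_i}$.

Given $w$, the variable $\Delta_i$ has mean $\pm\omega\theta$ and variance at most $2\omega$. By (F2), with probability at least $3/4$, all $i$ satisfy

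$$\theta|\Delta_i|\le\theta\Big(\omega\theta+2\sqrt{\omega\ell}+\frac{2\ell}{3}\Big)\le\frac1{128}+\frac14+\frac1{12}.$$

All posterior odds then lie in $[1/2,2]$, so no cell is pure with posterior probability above $2/3$. Hence $\gamma\le\frac14+\frac34\cdot\frac23=\frac34$, and (1) proves the theorem. ∎

### A.6 Proof of Theorem 3

**Sufficiency.** Enumerate the finite unions of open rational boxes as $O_1,O_2,\dots$. Use half of each sample to select $\hat A$, and apply step 3 of Algorithm 1 to the other halves. By Hoeffding's inequality, with probability tending to one, both empirical masses of every $O_j$ with $j\le n$ are within $n^{-1/3}$ of the true masses.

Under irreducibility, let $\hat A$ minimize $\hat r(O_j)$ over $j\le n$ with $\hat P_{\rm p}(O_j)\ge n^{-1/4}$. On these sets $\hat r/r\to1$ uniformly, because $P_{\rm u}\ge\pi P_{\rm p}$. The $O_j$ approximate every Borel set in $P_{\rm u}$-measure, so the infimum of $r$ over those of positive mass is $\pi$. Hence $\iota(\hat A)\to0$ and $nP_{\rm p}(\hat A)\to\infty$ in probability. By Lemma 1, the harm vanishes for bounded $m_n$.

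Under the support assumption, some $O_j$ is an anchor set. Let $j^*$ be the first such index. Select the first $j\le n$ with $\hat P_{\rm p}(O_j)>0$ and

$$\hat P_{\rm u}(O_j)\hat P_{\rm p}(O_i)-\hat P_{\rm u}(O_i)\hat P_{\rm p}(O_j)\le4n^{-1/3}\qquad\text{for all }i\le n.$$

For $j=j^*$, the population value of the left side is nonpositive, so $j^*$ passes with probability tending to one. An index $j<j^*$ with $P_{\rm p}(O_j)=0$ almost surely fails. For any other $j<j^*$, the population value at $i=j^*$ is $(1-\pi)P_{\rm n}(O_j)P_{\rm p}(O_{j^*})>0$. Therefore

$$\Pr(\hat A=O_{j^*})\to1,\tag{10}$$

and Lemma 1 bounds the harm by $o(1)+O(m_n/\sqrt n)$.

**Necessity.** Fix any sequence of rules, and take disjoint closed boxes $R_1,R_2$ of volumes $1$ and $1/2$. Let $\mathcal Y$ consist of the Borel subsets of $R_1$ of volume $1/2$, modulo null sets. It is a complete metric space under $\operatorname{vol}(Y\triangle Y')$.

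We attach a problem to each $Y\in\mathcal Y$.

- For part 1, $P_{\rm u}$ is uniform on $R_1$ and the positive region is $Y$. The anchor set assumption holds.
- For part 2, $P_{\rm u}$ is uniform on $R_1\cup R_2$ and the positive region is $Y\cup R_2$. The support assumption holds.

In either case the harm $H_n(Y)$ is continuous in $Y$, since $P_{\rm p}$ is continuous in total variation.

Given $Y$ and $\theta\in(0,1/2)$, choose an impure cell $C_1$ with $Y\subseteq C_1\subseteq R_1$ and volume $1/(2(1-\theta))$. Let $C_0=R_1\setminus C_1$, and in part 2 add the pure cell $R_2$. Every realization of this cell model is a problem of the above form, within distance $2\theta$ of $Y$.

In part 1, suppose that $m_n$ is unbounded. There are no pure cells, so $\gamma=0$, and (1) tends to $\eta:=1$ along a subsequence.

In part 2, suppose that $m_n/\sqrt n\to c\in(0,\infty]$ along a subsequence. Apply (2) with $b=1/2$, $h=n/2+m_n/4$ and $h'=\sqrt{m_n}$. By the central limit theorem, it tends along this subsequence to $\eta:=2\Phi(c/2)-1>0$, where $\Phi$ is the standard normal distribution function.

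In both cases $\eta$ does not depend on $\theta$. Hence the closed sets

$$\{Y:H_n(Y)\le\eta-1/k\ \text{ for all }n\ge k\},\qquad k=1,2,\dots,$$

have empty interior. By Baire's theorem, some $Y$ lies in none of them, and then

$$\limsup_nH_n(Y)\ge\eta.\tag{11}$$

This proves necessity in both parts. ∎

### A.7 Proof of Theorem 4

**Sufficiency.** Part 1 follows from Theorem 3. For part 2, use the rule of (10). With probability tending to one, it agrees with the ideal rule of A.1 for the fixed anchor set $O_{j^*}$.

The output of that rule differs in law from genuine data only through two binomial counts, each shifted by $O(\sqrt n)$. If $P_{\rm p}(O_{j^*})=1$, the positive count already has the correct law. For each nondegenerate count, the de Moivre–Laplace local limit theorem bounds the likelihood ratio on every window of width $O(\sqrt n)$ around the mean. Such windows capture arbitrarily high probability.

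Thus events whose genuine probability tends to zero also have vanishing probability after regrouping. Apply this to the event that a consistent base misses $\pi$ by more than a fixed amount.

**Necessity.** Suppose that $m_n$ is unbounded in part 1, or that $m_n/\sqrt n$ is unbounded in part 2. Then (11) holds with $\eta=1$ at some problem $P$ satisfying the relevant assumption. So there are events $E_n$ whose genuine probability at $P$ tends to zero, and whose probability after regrouping tends to one along a subsequence. Off this subsequence, take $E_n$ empty.

Let $F_n$ be the event that the two empirical distribution functions are uniformly within $\sqrt{m_n/n}+n^{-1/4}$ of those of $P_{\rm p}$ and $P_{\rm u}$. A moving rule changes these functions by $O(m_n/n)$. Hence the regrouped data at $P$ lie in $F_n$ with probability tending to one.

Take any consistent base, such as that of Blanchard et al. (2010). Change its output to $0$ when the sample sizes are $(n+m_n,n-m_n)$ and the data lie in $E_n\cap F_n$.

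The modified base is still consistent. For genuine data from $(P_{\rm p},P_{\rm u})$, the probability of $E_n$ vanishes. For any other pair of distributions, the probability of $F_n$ vanishes. On regrouped data at $P$, however, the modified base outputs $0\ne\pi$ with probability tending to one along the subsequence. ∎

### A.8 Proof of Theorem 5

For part 1, use $\hat A$ from Algorithm 1 and the notation of A.4. Note that $Q\vee a\le(P_{\rm p}\vee a)+(Q-P_{\rm p})$. On $\Omega\cap\{G\le1\}$, equations (7) and (8) therefore give

$$1-\frac{\hat r(\hat A)}{\pi}=\frac{\xi(\hat A)-(Q-P_{\rm p})(\hat A)}{\hat P_{\rm p}(\hat A)}\le\frac{G}{1-\tau}.$$

Together with (9) and Lemma 4, this shows that, with probability tending to one uniformly,

$$-(1+O(\tau))\varepsilon\le\hat r(\hat A)/\pi-1\le\tau\varepsilon.$$

Choose $\lambda\in(1-c_-,c_+)$ and take $\tau$ small. Then $\hat\pi=(1+\lambda\varepsilon)\hat r(\hat A)$ has the required property.

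For part 2, use the construction of A.3 with $\tau<1-c_--c_+$. Spread the cell masses of both $P_{\rm p}$ and $P_{\rm u}$ uniformly inside the cells. Each $w$ then gives a problem in $\mathcal P(\mathcal H,a)$ with prior $\pi_0$. The reference probabilities give another such problem, with $P_{\rm n}$ uniform on $C_0$ and prior

$$\pi_1=\pi_0\big(1+(1-\tau+o(1))\varepsilon\big).$$

In both cases of A.3, $\mathbb E_0\Lambda_w\Lambda_{w'}\le1+o(1)$ for $w\ne w'$. So $K^{-1}\sum_w\tilde\Lambda_w$ has mean $1-o(1)$ and second moment at most $1+o(1)+K^{-\tau}$. It follows that

$$\mathbb E_0\Big|\frac1K\sum_w\Lambda_w-1\Big|\to0.$$

The mixture over $w$ is thus within $o(1)$ of the reference law in total variation. The required intervals around $\pi_0$ and $\pi_1$ are eventually disjoint. The success probabilities under the mixture and under the reference therefore sum to at most $1+o(1)$, which proves part 2. ∎
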